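\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\diff}{\operatorname{Diff}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\II}{\operatorname{II}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\w}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\SU}{\mathcal{U}}
\newcommand{\SZ}{\mathcal{Z}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimal Distortion Bending onto Small and Large Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

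\begin{document}
\maketitle

\begin{abstract}
The deformation energy of a diffeomorphism $h$ between closed Riemannian $n$-manifolds $M$ and $N$ is the squared $L^2$ norm of the strain $h^*g_N-g_M$. We determine how the infimum of this energy behaves when $N$ is made small or large. For small $N$ it equals $\Vol(M)-c_n\Vol(N)$, with an explicit constant $c_n$, whatever the shapes of the two manifolds. This value is attained by Lipschitz homeomorphisms but by no diffeomorphism. As $N$ is enlarged, the infimum grows like the fourth power of the scale unless $M$ is $4$-connected. In the $4$-connected case it never exceeds $\Vol(M)$, and it converges to a positive limit that is independent of $N$. As applications, we find all scales at which the radial map has minimal distortion in dimensions $n\le4$, and we answer a question of Bihun, Chicone, and Harris about minimizing time-dependent vector fields.
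\end{abstract}

\section{Introduction}

\subsection{Summary of Results}

Let $M$ and $N$ be diffeomorphic smooth Riemannian $n$-manifolds that are closed (compact and without boundary) and connected. Bihun, Chicone, and Harris~\cite{BCH} measure the distortion of a diffeomorphism $h:M\to N$ by the \emph{deformation energy}
\begin{equation}\label{eq:Phi}
\Phi(h)=\int_M\|h^*g_N-g_M\|^2\,\w_M .
\end{equation}
In their worked examples the target is a rescaled copy of $M$. These examples suggest a question about arbitrary pairs: \emph{when the target is shrunk or enlarged, what does the least distortion remember about it?}

We prove that a small target is remembered only through its volume, by an exact formula valid on a whole interval of scales. For these targets we also settle the existence problem: $\Phi$ has no smooth minimizer, but it has infinitely many minimizers among Lipschitz homeomorphisms. For large targets the answer is decided by the first four homotopy groups of $M$. If one of them is nontrivial, the least distortion tends to infinity. If they all vanish, it is at most $\Vol(M)$, and in the limit it retains no information about the target.

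\subsection{Background and Motivation}

For closed curves with length ratio $R=L(N)/L(M)$, Bihun and Chicone~\cite{BC} proved that $\Phi$ has a minimizing diffeomorphism if $R\ge1$ and has none if $R<1/\sqrt3$. (Their nonexistence result for all $R<1$ concerns maps that may fold.) In~\cite{BCH} the radial map onto a rescaled manifold is shown to be a critical point of $\Phi$ and, for the round $2$-sphere, a minimizer among holomorphic maps. Minimizers are also obtained there among the maps generated by time-dependent vector fields of norm at most $P$. The authors ask whether such a minimizer can have norm less than $P$, and they give evidence that it can when $P$ is large.

The integrand in display~\eqref{eq:Phi} is a Saint Venant--Kirchhoff energy. Its relaxation over all maps, computed by Le Dret and Raoult~\cite{LR}, vanishes on contractions, because folding makes compression free. Diffeomorphisms cannot fold, and the effect of this restriction is best understood for a different density in dimension two, the squared distance to $SO(2)$. Its relaxation is due to \v{S}ilhav\'y (see~\cite{MG}, where the role of the determinant constraint is examined). For that density, Shachar~\cite{Sh} bounded the distortion of maps between surfaces from below in terms of the two areas, and showed that homotheties cease to be the minimizers when the area ratio falls below $1/4$. His work is the closest to our results on small targets, and our lower bound, like his, comes from comparing the density with a function of the Jacobian. Our main point is that the bound is attained for every pair of shapes and in every dimension.

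White~\cite{Wh} proved that the identity of a closed manifold is homotopic to maps $f$ with $\int|Df|^p$ arbitrarily small if and only if the manifold is $\lfloor p\rfloor$-connected. This is the source of the topological condition for large targets. White's maps need not be injective. We need a version for diffeomorphisms and arbitrary measures, which we obtain from Morse theory.

Several of our tools are borrowed. Oscillations are inserted by composition, as in the work of Conti and Dolzmann~\cite{CD}. The passage to an exact minimizer is a form of convex integration (see~\cite{MS}), and homeomorphisms with degenerate derivatives were built from laminates in~\cite{FMO}. The choice of a center of projection by averaging goes back to Federer and Fleming~\cite{FF}.

\subsection{Mathematical Preliminaries, Definitions, and Results}

Throughout, $M$, $N$, and $N'$ are mutually diffeomorphic closed connected Riemannian $n$-manifolds, $n\ge1$. When convenient, we regard them as isometrically embedded in a Euclidean space. The set of smooth diffeomorphisms from $M$ to $N$ is $\diff(M,N)$, and $\w_M$ is the Riemannian measure.

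For a linear map $F$ between Euclidean $n$-spaces, let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be its singular values, $|F|=\sigma_1$ its operator norm, and
$$
J(F)=\prod_{i=1}^n\sigma_i,\qquad W(F)=\sum_{i=1}^n(\sigma_i^2-1)^2 .
$$
Then $\Phi(h)=\int_MW(Dh)\,\w_M$, which makes sense for all Lipschitz maps $h$. We note that
\begin{equation}\label{eq:growth}
\tfrac12|F|^4-1\le W(F)\le n+n|F|^4 .
\end{equation}

\begin{definition}
The \emph{least distortion} from $M$ to $N$ is
$$\mu(M,N)=\inf\{\Phi(h):h\in\diff(M,N)\}.$$
For $R>0$, the manifold $N$ with the metric $R^2g_N$ is denoted by $RN$. The \emph{radial map} $h_R:M\to RM$ is the identity of the underlying manifold; for embedded manifolds it is the map $p\mapsto Rp$.
\end{definition}

Our results involve the constants
\begin{equation}\label{eq:const}
\rho_n=\Big(\frac{1+\sqrt n}{2+\sqrt n}\Big)^{1/2},\qquad
c_n=4(1-\rho_n^2)\rho_n^{2-n}.
\end{equation}
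For example, $\rho_1=\sqrt{2/3}$, $\rho_2=2^{-1/4}$, and $c_2=4-2\sqrt2$. The following theorem is proved in section~\ref{sec:small}.

\begin{theorem}\label{th:small}
(i) Every Lipschitz homeomorphism $h:M\to N$ satisfies
$\Phi(h)\ge\Vol(M)-c_n\Vol(N)$.
Equality holds if and only if, at almost every point, the singular values of $Dh$ are $(\rho_n,\dots,\rho_n)$ or $(1,\dots,1,0)$.

Suppose that some $h_0\in\diff(M,N)$ satisfies $|Dh_0|<\rho_n$ everywhere.\\
(ii) The least distortion is
\begin{equation}\label{eq:law}
\mu(M,N)=\Vol(M)-c_n\Vol(N),
\end{equation}
and no $C^1$ diffeomorphism attains it.\\
(iii) The map $h_0$ is a uniform limit of $1$-Lipschitz homeomorphisms $h:M\to N$ with $\Phi(h)=\mu(M,N)$.
\end{theorem}

In particular, for every pair $M,N$ and all sufficiently small $R$,
$$\mu(M,RN)=\Vol(M)-c_nR^n\Vol(N).$$

Recall that $M$ is \emph{$4$-connected} if $\pi_k(M)$ is trivial for $1\le k\le4$. Examples are the spheres $\Sph^n$ with $n\ge5$ and their products. The next theorem is proved in section~\ref{sec:large}.

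\begin{theorem}\label{th:large}
(i) If $M$ is not $4$-connected, then $R^{-4}\mu(M,RN)$ has a finite positive limit as $R\to\infty$.\\
(ii) If $M$ is $4$-connected, then $\mu(M,N)\le\Vol(M)$ for every $N$.\\
(iii) If $M$ is $4$-connected, then $\lim_{R\to\infty}\mu(M,RN)$ exists, is positive, and does not depend on $N$.
\end{theorem}

Together, the two theorems give the supremum over all targets:
$$
\sup_N\mu(M,N)=
\begin{cases}
\Vol(M)&\text{if $M$ is $4$-connected},\\
\infty&\text{otherwise}.
\end{cases}
$$

In section~\ref{sec:radial} we return to the problems studied in~\cite{BCH}.

\begin{theorem}\label{th:radial}
The set $I(M)$ of all $R>0$ for which $h_R$ minimizes $\Phi$ on $\diff(M,RM)$ is a closed interval that contains $1$ and has left endpoint $\rho_n$.\\
(i) If $n\le4$, then $I(M)=[\rho_n,\infty)$. For $R$ in this interval the minimizers are the maps $h_R\circ f$ with $f$ an isometry of $M$, and for $R<\rho_n$ there are none.\\
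(ii) If $M$ is $4$-connected, then $R^2\le1+1/\sqrt n$ for all $R\in I(M)$.
\end{theorem}

Now let $M$ and $N$ be hypersurfaces contained in an open ball $\Omega\subset\R^{n+1}$, and let $k\ge(n+1)/2+3$. For $v\in\SH^k=L^2(0,1;W^{k,2}_0(\Omega;\R^{n+1}))$, let $\psi^v$ be the restriction to $M$ of the time-one map of the equation $dq/dt=v(q,t)$. The admissible set $\SA^k_P$ consists of the fields with $\|v\|_{\SH^k}\le P$ for which $\psi^v$ is a $C^2$ diffeomorphism onto $N$. By~\cite[section~2]{BCH}, the functional $E(v)=\Phi(\psi^v)$ has a minimizer in $\SA^k_P$ whenever this set is nonempty.

\begin{theorem}\label{th:boundary}
Suppose that a smooth isotopy in $\Omega$ joins the inclusion of $M$ to a diffeomorphism $h_0:M\to N$ with $|Dh_0|<\rho_n$. Then, for all sufficiently large $P$, every minimizer $v$ of $E$ in $\SA^k_P$ satisfies $\|v\|_{\SH^k}=P$.
\end{theorem}

\section{Bending onto Small Manifolds}\label{sec:small}

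In this section we write $\rho=\rho_n$ and define
$$V(F)=W(F)-1+c_nJ(F).$$
By the area formula, every Lipschitz homeomorphism $h:M\to N$ satisfies
\begin{equation}\label{eq:excess}
\Phi(h)=\Vol(M)-c_n\Vol(N)+\int_MV(Dh)\,\w_M .
\end{equation}

\subsection{The Lower Bound}

\begin{lemma}\label{lm:V}
The function $V$ is nonnegative. It vanishes exactly when the singular values are $(\rho,\dots,\rho)$ or $(1,\dots,1,0)$.
\end{lemma}

\begin{proof}
We disregard the ordering of the singular values and set $a_i=\sigma_i^2$, $x_i=1-a_i$, and $S=1-\sum x_i^2$. Then $V=c_n(a_1\cdots a_n)^{1/2}-S$. Where $S\le0$ we have $V\ge0$, with equality exactly when one $a_i$ is zero and the others equal one.

On the open ball $\{S>0\}$ all $a_i$ are positive. Consider there the positive function $q=S(a_1\cdots a_n)^{-1/2}$. It tends to zero at the boundary. This is clear at boundary points with positive coordinates. The remaining boundary points are the permutations of $(1,\dots,1,0)$, and near this point $S\le2a_n$ gives $q=O(\sqrt{a_n})$.

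Hence $q$ attains its maximum at a critical point, where
$$4x_i(1-x_i)=S>0\qquad(1\le i\le n).$$
If $x_i\ne x_j$, then $x_j=1-x_i$ and $S\le1-x_i^2-(1-x_i)^2=S/2$, which is impossible. So all $x_i$ equal one number $x\in(0,1)$, and $(1-2x)^2=nx^2$. The only such number is $x=1/(2+\sqrt n)=1-\rho^2$. The maximum of $q$ is therefore $4x(1-x)^{1-n/2}=c_n$, and it is attained only at this point.
\end{proof}

\subsection{An Admissible Set of Derivatives}

We will deform $h_0$ repeatedly so that its derivative approaches the zero set of $V$. To be able to repeat the deformation, we keep the derivative in a suitable open set. A segment $[A,B]$ of $n\times n$ matrices is called a \emph{rank-one segment} if $B-A$ has rank one. The determinant is affine along such a segment.

\begin{definition}
Let $\SZ$ be the set of singular matrices $Z$ with $|Z|<1$, and let $\SU_0$ be the set of invertible matrices $F$ with $|F|<\rho$. Let $\SU_{j+1}$ be the union of $\SU_j$ and all half-open rank-one segments $[A,Z)$ with $A\in\SU_j$ and $Z\in\SZ$. Finally, let $\SU=\bigcup_j\SU_j$.
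\end{definition}

All matrices in $\SU$ are invertible and have norm less than one. Each $\SU_j$ is invariant under multiplication by orthogonal matrices on either side. Thus membership depends only on the singular values, and the condition $Dh\in\SU$ is meaningful for maps between Riemannian manifolds.

\begin{lemma}\label{lm:U}
(i) The set $\SU$ is open.\\
(ii) For every $\la\in(\rho,1)$ there is $\delta>0$ such that $\SU$ contains all matrices $F$ with $|F|\le\la$ and $0<J(F)\le\delta$.
\end{lemma}

\begin{proof}
(i) The set $\SU_0$ is open. Suppose that $\SU_j$ is open and that $F\in[A,Z)$, with $A$ and $Z$ as in the definition. For $G$ near the identity we have $AG\in\SU_j$ and $ZG\in\SZ$, so $FG\in\SU_{j+1}$. Because $F$ is invertible, the matrices $FG$ fill a neighborhood of $F$.

(ii) Let $b=\rho/2$, choose $t\in(0,1)$ with $b^2+(\la^2-b^2)/t^2<1$, and set $\delta_j=b^{j+1}(1-t)^j$. We claim that $F\in\SU_j$ whenever $|F|\le\la$, $0<\sigma_n\le\delta_j$, and at most $j$ singular values of $F$ are at least $\rho$. Statement (ii) then follows with $\delta=(\delta_n)^n$.

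The claim is clear if $\sigma_1<\rho$, and in particular if $j=0$. Otherwise $n\ge2$ and $\sigma_n\le b<\sigma_1$. Put
$$r=\sigma_1\sigma_n/b,\qquad q=\big((\sigma_1^2-b^2)(1-\sigma_n^2/b^2)\big)^{1/2}.$$
The matrix
$$
\begin{pmatrix}b&0\\q&r\end{pmatrix}
=(1-t)\begin{pmatrix}b&0\\0&r/(1-t)\end{pmatrix}
+t\begin{pmatrix}b&0\\q/t&0\end{pmatrix}
$$
has singular values $\sigma_1$ and $\sigma_n$, since $br=\sigma_1\sigma_n$ and $b^2+q^2+r^2=\sigma_1^2+\sigma_n^2$. Append the block $\diag(\sigma_2,\dots,\sigma_{n-1})$ to all three matrices. This expresses a matrix with the singular values of $F$ as $(1-t)A+tZ$, where $A-Z$ has rank one. We have $Z\in\SZ$ by the choice of $t$. Also $r/(1-t)\le\delta_{j-1}$, and at most $j-1$ singular values of $A$ are at least $\rho$. By induction $A\in\SU_{j-1}$, and so $F\in\SU_j$.
\end{proof}

For an open subset $O$ of a manifold, let $\diff_0(O)$ be the group of diffeomorphisms joined to the identity by a smooth isotopy supported in a compact subset of $O$. Let $\Ball$ be the open unit ball in $\R^n$.

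\begin{definition}\label{df:Vbar}
For $A\in\SU$, let $\bar V(A)$ be the infimum of the mean value of $V(A\,D\phi)$ over $\Ball$, taken over all $\phi\in\diff_0(\Ball)$ such that $A\,D\phi\in\SU$ everywhere.
\end{definition}

We have $0\le\bar V\le V$, so $\bar V$ is bounded. Conjugating $\phi$ by orthogonal matrices shows that $\bar V$ depends only on the singular values. Since $\SU$ is open, a map $\phi$ that is admissible for $A$ is admissible for all nearby matrices. Hence $\bar V$ is upper semicontinuous. Two further properties, of a kind familiar in relaxation theory, are proved in appendix~\ref{app:patch}.

\begin{lemma}\label{lm:patch}
(i) Let $h$ be a smooth diffeomorphism between Riemannian $n$-manifolds, not necessarily compact. Suppose that $Dh\in\SU$ on a relatively compact open set $O$, and let $\ep>0$. There is $\phi\in\diff_0(O)$, moving each point by less than $\ep$, such that $D(h\circ\phi)\in\SU$ on $O$ and
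$$\int_OV(D(h\circ\phi))\le\int_O\bar V(Dh)+\ep .$$
(ii) The function $\bar V$ is convex on every rank-one segment contained in $\SU$.
\end{lemma}

\begin{proposition}\label{pr:zero}
The function $\bar V$ vanishes identically on $\SU$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:limit}
\bar V(F)\to0\quad\text{as $F\in\SU$ tends to a matrix $Z\in\SZ$.}
\end{equation}
Fix $\la$ with $\max\{\rho,|Z|\}<\la<1$, and let $\delta$ be as in lemma~\ref{lm:U}. For $F$ near $Z$ we have $|F|\le\la$ and $J(F)\le\delta$. We may take $F$ diagonal with positive entries.

Suppose that two entries $F_{ii}$ and $F_{jj}$ are less than $\la$. The matrices $F+s\,e_i\otimes e_j$ all have the same determinant. The norm of their $2\times2$ block with indices $i,j$ is an even, convex, unbounded function of $s$; let $s_0>0$ be the value at which it equals $\la$. By lemma~\ref{lm:U}, the segment $|s|\le s_0$ lies in $\SU$. Its two endpoints have the same singular values, so lemma~\ref{lm:patch}(ii) gives
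$$\bar V(F)\le\bar V(F+s_0\,e_i\otimes e_j).$$
The matrix on the right has more singular values equal to $\la$ than $F$ has. After at most $n-1$ such steps, we obtain
$$\bar V(F)\le V\big(\diag(\la,\dots,\la,\la^{1-n}J(F))\big).$$
As $F\to Z$, the right-hand side tends to $(n-1)(1-\la^2)^2$. Since $\la$ can be taken arbitrarily close to one, limit~\eqref{eq:limit} follows.

Next, let $F\in\SU_0$ be diagonal with positive entries. For small $\ep$, its diagonal lies in the cube $[\ep,\rho-\ep]^n$. On this cube $\bar V$ is convex in each entry separately, so $\bar V(F)$ is at most the largest value at a vertex. As $\ep\to0$, one vertex tends to $\rho I$, where $V$ vanishes, and the others tend to points of $\SZ$. Thus $\bar V=0$ on $\SU_0$.

Finally, if $\bar V=0$ on $\SU_j$, then convexity and limit~\eqref{eq:limit} give $\bar V=0$ on each segment $[A,Z)$ in the definition of $\SU_{j+1}$.
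\end{proof}

\subsection{Minimal Distortion Homeomorphisms}

\begin{proof}[Proof of theorem~\ref{th:small}]
Statement (i) follows from identity~\eqref{eq:excess} and lemma~\ref{lm:V}.

(ii) We have $Dh_0\in\SU_0$. Lemma~\ref{lm:patch}(i) with $O=M$, together with proposition~\ref{pr:zero}, gives maps $h_0\circ\phi$ with $\phi\in\diff_0(M)$ for which the integral in identity~\eqref{eq:excess} is arbitrarily small. This proves formula~\eqref{eq:law}. A $C^1$ diffeomorphism attaining this value would have all its singular values equal to $\rho$. Then $\Vol(N)=\rho^n\Vol(M)$, which contradicts $|Dh_0|<\rho$.

(iii) We view maps into $N$ as maps into the ambient Euclidean space, and let $\Delta$ be the Laplacian of $M$. Fix $\ep_0>0$. Suppose that $h_j\in\diff(M,N)$ with $Dh_j\in\SU$ has been constructed. If $j\ge1$, choose $\ep_j>0$ so that
$$\ep_j\le\ep_{j-1}/2,\qquad \ep_j\int_M|\Delta h_j|\,\w_M\le1/j .$$
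By lemma~\ref{lm:patch}(i) and proposition~\ref{pr:zero}, there is a diffeomorphism $\phi_j$, moving each point by less than $\ep_j$, such that $h_{j+1}=h_j\circ\phi_j$ satisfies $Dh_{j+1}\in\SU$ and $\int_MV(Dh_{j+1})\,\w_M\le\ep_j$.

Each $h_j$ is $1$-Lipschitz, so $h_{j+1}$ is uniformly within $\ep_j$ of $h_j$. Likewise, $h_{j+1}^{-1}=\phi_j^{-1}\circ h_j^{-1}$ is uniformly within $\ep_j$ of $h_j^{-1}$. Both sequences converge uniformly, and their limits are inverse to each other. Thus $h=\lim h_j$ is a $1$-Lipschitz homeomorphism, and it lies within $2\ep_j$ of $h_j$ for every $j\ge0$.

The derivatives $Dh_j$ converge weakly to $Dh$ in $L^2$. Integration by parts gives
$$|\langle Dh_j,Dh-Dh_j\rangle_{L^2}|=|\langle\Delta h_j,h-h_j\rangle_{L^2}|\le2/j .$$
Therefore
$$\|Dh-Dh_j\|_{L^2}^2=\langle Dh,Dh-Dh_j\rangle_{L^2}-\langle Dh_j,Dh-Dh_j\rangle_{L^2}\to0 .$$
Since the derivatives are uniformly bounded, $\Phi(h)=\lim\Phi(h_j)=\mu(M,N)$. The number $\ep_0$ was arbitrary.
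\end{proof}

\section{Bending onto Large Manifolds}\label{sec:large}

\subsection{Manifolds That Are Not $4$-Connected}

The next lemma belongs to White's theory~\cite{Wh}. We include a short proof, which uses an averaging argument of Schoen and Uhlenbeck~\cite{SU}.

\begin{lemma}\label{lm:white}
If $M$ is not $4$-connected, then $\int_M|Dh|^4\,\w_M$ has a positive lower bound on $\diff(M,N)$.
\end{lemma}

\begin{proof}
Choose a smooth map $\alpha:\Sph^k\to M$, $1\le k\le4$, that is not null-homotopic. Let $\Pi$ be the projection of a tubular neighborhood onto $M$, and set $\alpha_a=\Pi(\alpha+a)$ for $a$ in a small ball about the origin of the ambient space. For each $s\in\Sph^k$, the mean of $|Dh|^4(\alpha_a(s))$ over $a$ is at most $C\int_M|Dh|^4\,\w_M$. Here and below, constants do not depend on $h$. So for some $a$ the map $u=h\circ\alpha_a$ satisfies
$$\int_{\Sph^k}|Du|^4\le C\int_M|Dh|^4\,\w_M .$$
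Because $h$ is a diffeomorphism, $u$ is not null-homotopic.

Let $u_t(s)$ be the mean of $u$ over the geodesic ball with center $s$ and radius $t\in(0,\pi]$. By the Poincar\'e and H\"older inequalities, the distance from $u_t(s)$ to $N$ is at most $C\|Du\|_{L^k}\le C'\|Du\|_{L^4}$. If this bound were small enough, the projections of the maps $u_t$ onto $N$ would form a homotopy from $u$ to a constant.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:large}(i)]
Let $e$ be the infimum of $\int_M\|h^*g_N\|^2\,\w_M$ over $\diff(M,N)$. It is positive by lemma~\ref{lm:white}. The triangle inequality in $L^2$ gives
$$\big|\mu(M,RN)^{1/2}-R^2e^{1/2}\big|\le(n\Vol(M))^{1/2},$$
so $R^{-4}\mu(M,RN)\to e$.
\end{proof}

\subsection{Pushing a Measure into a Ball}

For a diffeomorphism $\kappa$ and a finite Borel measure $\nu$ on its domain, let $\kappa_\sharp\nu$ be the push-forward by $\kappa$ of the measure $|D\kappa|^4\nu$. By the chain rule,
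\begin{equation}\label{eq:chain}
(\kappa'\circ\kappa)_\sharp\nu\le\kappa'_\sharp(\kappa_\sharp\nu).
\end{equation}
In the next lemma it is essential that $C_0$ depends on neither $\nu$ nor $\eta$.

\begin{lemma}\label{lm:push}
Let $N$ be $4$-connected and $y\in N$. There are a smoothly embedded closed $n$-ball $B\subset N$, an open neighborhood $B_0\subset B$ of $y$, and a constant $C_0$ with the following property. For every finite Borel measure $\nu$ on $N$ and every $\eta>0$, there is a diffeomorphism $\kappa$ of $N$ that is the identity on $B_0$ and satisfies
$$\kappa_\sharp\nu(N)\le C_0\,\nu(N),\qquad \kappa_\sharp\nu(N\setminus B)\le\eta .$$
\end{lemma}

\begin{proof}
By lemma~\ref{lm:smale}, there is a Morse function $f$ on $N$ with critical points $p_0,\dots,p_m$, where $p_0$ is the minimum and the others have index at least five. After composing $f$ with a diffeomorphism and perturbing it, we may assume that $p_0=y$ and that the values $t_i=f(p_i)$ increase strictly. For small $\tau>0$, the intervals $[t_i-9\tau,t_i+9\tau]$ are disjoint, and there are Morse coordinates about $p_i$ in which
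$$f=t_i+\tau(|z|^2-|x|^2)$$
on a neighborhood of the closure of $Q_i=\{|x|<3,\ |z|<3\}$. Here the dimension of $x$ is the index of $p_i$. Set
$$N_i=\{f\le t_i+\tau\},\qquad B=N_0,\qquad B_0=\{f<t_0+\tau/4\}.$$

We prove the assertion with $N_i$ in place of $B$ by downward induction on $i$. It is trivial for $N_m=N$. Suppose that it holds for some $i\ge1$, and let $\kappa$ be the resulting map for $\nu$ and $\eta$. Write $\kappa_\sharp\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction to $N_i$ and $\nu_2(N)\le\eta$. Below, $C$ denotes constants that are independent of $\nu$, $\eta$, and the parameters $a$ and $\delta$. Consider the compact set
$$K=N_i\setminus\{(x,z)\in Q_i:|x|<1/2\}.$$

\emph{Step 1: moving most of the measure into $K$.}
For $|a|\le1/4$, define $w_a=|x-a|^{-4}$ on $Q_i$ and $w_a=1$ elsewhere. Because $x$ has at least five components, the mean of $w_a$ over $a$ is a bounded function on $N$. By Fubini's theorem and Markov's inequality, we can fix $a$ so that
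\begin{equation}\label{eq:center}
\int w_a\,d\nu_l\le C\nu_l(N)\qquad(l=1,2).
\end{equation}
In particular, the set $\{x=a\}$ is null for both measures.

Choose $\chi\in C_c^\infty(Q_i)$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le2,\ |z|\le2\}$. For $\delta>0$, let $\theta_\delta$ be the time-one map of the smooth vector field
$$\dot x=\chi(x,z)\,\frac{x-a}{\sqrt{|x-a|^2+\delta^2}},\qquad\dot z=0,$$
extended by zero to $N$. Along an orbit in $Q_i$ with $r=|x-a|>0$, the derivative of this field has Euclidean operator norm at most
$$|\nabla\chi|+\frac{\chi}{\sqrt{r^2+\delta^2}}=|\nabla\chi|+\frac{\dot r}{r}.$$
Gronwall's inequality gives $|D\theta_\delta|\le C\,r(1)/r(0)$. Hence
\begin{equation}\label{eq:theta}
|D\theta_\delta|^4\le Cw_a\quad\text{on }N .
\end{equation}

Every point of $N_i\setminus\{x=a\}$ is mapped into $K$ by $\theta_\delta$ for all sufficiently small $\delta$. Indeed, points outside $Q_i$ are fixed. If $|x|\ge1/2$, then $|x|$ does not decrease along the orbit, so $f$ does not increase. If $|x|<1/2$, then $|z|^2<5/4$, the orbit stays where $\chi=1$, and $r(1)\to r(0)+1$ as $\delta\to0$. So for small $\delta$ the final value of $|x|$ exceeds $1/2$, and $f$ has decreased.

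By estimates~\eqref{eq:center} and~\eqref{eq:theta} and dominated convergence, $(\theta_\delta)_\sharp\nu_1(N\setminus K)\to0$ as $\delta\to0$. The same estimates give $(\theta_\delta)_\sharp\nu_l(N)\le C\nu_l(N)$. Thus, for small $\delta$, the measure $(\theta_\delta)_\sharp(\kappa_\sharp\nu)$ has total mass at most $C\nu(N)$, and mass at most $C\eta$ outside $K$.

\emph{Step 2: moving $K$ into $N_{i-1}$.}
Take the negative gradient of $f$ for an auxiliary metric that is Euclidean on $Q_i$. Multiply it by a nonnegative function that vanishes on $B_0$ and equals one where $f\ge t_0+\tau/2$. An orbit of this field that starts in $N_i$ and never enters $\{f<t_{i-1}+\tau\}$ converges to $p_i$. It therefore starts in the disk $\{x=0,\ |z|\le1\}$, which is disjoint from $K$. By compactness, the flow at some fixed time is a diffeomorphism $\gamma$ with $\gamma(K)\subset N_{i-1}$. It does not depend on $\nu$ or $\eta$.

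The map $\kappa'=\gamma\circ\theta_\delta\circ\kappa$ is the identity on $B_0$. By inequality~\eqref{eq:chain}, the measure $\kappa'_\sharp\nu$ has total mass at most $C\nu(N)$, and mass at most $C\eta$ outside $N_{i-1}$. Since $\eta$ is arbitrary, the induction is complete.
\end{proof}

\subsection{Manifolds That Are $4$-Connected}

\begin{proof}[Proof of theorem~\ref{th:large}(ii)]
Fix $h_1\in\diff(M,N)$, put $\nu=(h_1)_\sharp\w_M$, and take $B$ and $C_0$ from lemma~\ref{lm:push}. Let $\ep>0$. By lemma~\ref{lm:disk}, a strong contraction of $B$ extends to a diffeomorphism $\phi$ of $N$ with $|D\phi|^4\le\ep$ on $B$. Let $\kappa$ be given by lemma~\ref{lm:push} with $\eta=\ep/\max|D\phi|^4$. Then $h=\phi\circ\kappa\circ h_1$ satisfies
$$\int_M|Dh|^4\,\w_M\le\int_N|D\phi|^4\,d(\kappa_\sharp\nu)\le(C_0\nu(N)+1)\ep .$$

Apply lemma~\ref{lm:patch}(i) and proposition~\ref{pr:zero} to $h$ on the open set $O=\{|Dh|<\rho_n\}$. Because $W\le1+V$, the new diffeomorphism has energy at most $\Vol(O)+\ep$ on $O$. Outside $O$ the derivative is unchanged, and there $W(Dh)\le n(1+\rho_n^{-4})|Dh|^4$ by inequality~\eqref{eq:growth}. Hence $\mu(M,N)\le\Vol(M)+C\ep$, with $C$ independent of $\ep$.
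\end{proof}

\begin{proof}[Proof of theorem~\ref{th:large}(iii)]
Let $\ell=\liminf_{R\to\infty}\mu(M,RN)$, which is finite by statement (ii). We will prove that
\begin{equation}\label{eq:compare}
\limsup_{R\to\infty}\mu(M,RN')\le\ell
\end{equation}
for every $N'$. Taking $N'=N$ shows that the limit exists, and exchanging $N$ and $N'$ shows that it is independent of the target.

\emph{Step 1: concentration at a point.}
Choose $R_j\to\infty$ and $h_j\in\diff(M,N)$ such that $F_j=R_jDh_j$ satisfies $\int_MW(F_j)\,\w_M\to\ell$. By inequality~\eqref{eq:growth}, the measures $\nu_j=(h_j)_*(|F_j|^4\w_M)$ have masses bounded by some number $m_0$. In particular, $Dh_j\to0$ in $L^4$. By the Poincar\'e inequality, we may pass to a subsequence for which $h_j$ converges in measure to a constant $y\in N$. We may also assume that $\nu_j$ converges weakly to a measure $\nu_\infty$.

Take $B$, $B_0$, and $C_0$ from lemma~\ref{lm:push} for this point $y$. Fix an embedding $\xi:B\to\R^n$ such that $\xi(y)=0$ and $D\xi(y)$ is an isometry, and put $L=2\max|D\xi|^4$.

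\emph{Step 2: a change of target.}
Let $0<\ep<1$. Choose a closed ball $D_1\subset B_0$ centered at $y$ with $\nu_\infty(D_1\setminus\{y\})<\ep$. There is a diffeomorphism $G$ of $\R^n$ that is the identity near $0$ and satisfies $|DG|\le1$ everywhere and $|DG|^4\le\ep$ on $\xi(B\setminus D_1)$. For example, take $G(x)=g(|x|)x/|x|$, where $g(0)=0$ and $g'$ drops from one to a small positive constant within a very short interval.

Identify a tangent space $T_{y'}N'$ isometrically with $\R^n$. For large $\la$, the map $\exp_{y'}(\la^{-1}G\circ\xi)$ embeds $B$ in $N'$. If the identification has the appropriate orientation, lemma~\ref{lm:disk} extends this embedding to some $\phi_\la\in\diff(N,N')$. As $\la\to\infty$, the metrics $\la^2\phi_\la^*g_{N'}$ converge uniformly on $B$ to the pull-back of the Euclidean metric by $G\circ\xi$. Hence there are an open ball $D_0\subset D_1$ centered at $y$ and a number $\la_0$ such that, for all $\la\ge\la_0$, the field $A=\la D\phi_\la$ satisfies
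\begin{equation}\label{eq:A}
\begin{gathered}
|A^TA-I|\le\ep\ \text{ on }D_0,\\
|A|^4\le L\ \text{ on }D_1,\qquad
|A|^4\le L\ep\ \text{ on }B\setminus D_1 .
\end{gathered}
\end{equation}

The set $D_1\setminus D_0$ is closed and does not contain $y$. We can therefore fix one index $j$ for which
$$\int_MW(F_j)\,\w_M<\ell+\ep,\qquad
\Vol\big(h_j^{-1}(N\setminus D_0)\big)<\ep,\qquad
\nu_j(D_1\setminus D_0)<\ep .$$
For any $\la\ge\la_0$, let $\kappa$ be given by lemma~\ref{lm:push} for $\nu_j$ and $\eta=\ep/\max_N|A|^4$. Regard $h=\phi_\la\circ\kappa\circ h_j$ as a map from $M$ onto $RN'$, where $R=\la R_j$. Its energy density is $W(A\,D\kappa\,F_j)$.

On $h_j^{-1}(D_0)$ the factor $D\kappa$ is the identity. There the first estimate in display~\eqref{eq:A} gives
$$W(AF_j)\le W(F_j)+C(n)\,\ep\,(1+|F_j|^4).$$
For the rest of $M$, note that $\kappa$ preserves $N\setminus D_0$ and that $\kappa_\sharp\nu_j=\nu_j$ on $D_1$. By inequality~\eqref{eq:growth}, the energy of $h$ on $h_j^{-1}(N\setminus D_0)$ is at most
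$$n\ep+n\int_{N\setminus D_0}|A|^4\,d(\kappa_\sharp\nu_j)\le n\ep+n\,(L\ep+L\ep\,C_0m_0+\ep).$$
The three terms in parentheses come from $D_1\setminus D_0$, $B\setminus D_1$, and $N\setminus B$, respectively. Thus $\mu(M,RN')\le\ell+C\ep$ for all $R\ge\la_0R_j$, where $C$ does not depend on $\ep$. This proves inequality~\eqref{eq:compare}.

\emph{Step 3: positivity.}
Suppose that $\ell=0$. Let $\bar\xi:N\to\R^n$ be a smooth map that agrees with $\xi$ near $y$, and set $u_j=R_j\,\bar\xi\circ h_j$. The derivatives $Du_j$ are bounded in $L^4$, and their singular values tend to one in measure. The manifolds are simply connected, hence orientable, and the Jacobian determinant of each $h_j$ has constant sign. So along a subsequence $\det Du_j$ converges in measure to one of the constants $\pm1$.

By lemma~\ref{lm:trunc} and H\"older's inequality, there are uniformly Lipschitz maps $\tilde u_j:M\to\R^n$ that agree with $u_j$ outside sets whose volumes tend to zero. Hence $\int_M\det D\tilde u_j\,\w_M\to\pm\Vol(M)$. But these integrals vanish by Stokes' theorem, a contradiction.
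\end{proof}

\section{The Radial Map and Time-Dependent\\ Vector Fields}\label{sec:radial}

\subsection{Minimality of the Radial Map}

\begin{proof}[Proof of theorem~\ref{th:radial}]
Every element of $\diff(M,RM)$ has the form $h_R\circ f$, where $f$ is a diffeomorphism of $M$. In terms of the singular values of $Df$,
\begin{equation}\label{eq:affine}
\frac{\Phi(h_R\circ f)-\Phi(h_R)}{R^2}
=R^2\int_M\sum_i(\sigma_i^4-1)\,\w_M-2\int_M\sum_i(\sigma_i^2-1)\,\w_M .
\end{equation}
The right-hand side is affine in $R^2$, so $I(M)$ is an interval that is closed in $(0,\infty)$. If $R<\rho_n$, there is no minimizer at all, by theorem~\ref{th:small}(ii).

Expression~\eqref{eq:affine} vanishes if $f$ is an isometry. Suppose that $f$ is not an isometry. The expression is then positive at $R=1$. It is also positive at $R=\rho_n$, by theorem~\ref{th:small}(i). Hence it is positive on $[\rho_n,1]$.

If $n\le4$, the arithmetic-geometric mean inequality and Jensen's inequality give
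$$\int_M\sum_i\sigma_i^4\,\w_M\ge n\int_MJ(Df)^{4/n}\,\w_M\ge n\Vol(M).$$
So the expression is nondecreasing in $R$ and remains positive for $R\ge1$. This proves statement (i).

If $M$ is $4$-connected and $R\in I(M)$, then theorem~\ref{th:large}(ii) gives
$$n(R^2-1)^2\Vol(M)=\Phi(h_R)\le\Vol(M),$$
which is statement (ii).
\end{proof}

For $n\le4$ the least distortion between a manifold and its rescaled copies is now known at every scale:
$$
\frac{\mu(M,RM)}{\Vol(M)}=
\begin{cases}
1-c_nR^n&\text{if }R\le\rho_n,\\
n(R^2-1)^2&\text{if }R\ge\rho_n .
\end{cases}
$$
For $R\le1$ this formula holds in all dimensions. It shows that $\rho_n$ cannot be replaced by a larger number in the hypothesis of theorem~\ref{th:small}(ii). For closed curves, a minimizing diffeomorphism exists exactly when $L(N)/L(M)\ge\sqrt{2/3}$, which settles the range left open in~\cite{BC}.

\subsection{Minimizers on the Boundary of the Admissible Set}

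\begin{lemma}\label{lm:LH}
If $v$ minimizes $E$ in $\SA^k_P$ and $\|v\|_{\SH^k}<P$, then all singular values of $D\psi^v$ are at least $1/\sqrt3$ at every point.
\end{lemma}

\begin{proof}
Write $h=\psi^v$. Let $Y$ be a smooth vector field with compact support in a chart of $N$. For small $|s|$, the maps $\theta_s(y)=y+sY(y)$ form an isotopy of $N$, which extends to a compactly supported isotopy of $\Omega$. Run the flow of $v$ during the time interval $[0,1-\tau]$, and then run this isotopy from parameter $0$ to parameter $s$ during $[1-\tau,1]$. The resulting field generates $\theta_s\circ h$, and its squared norm is at most
$$\|v\|^2_{\SH^k}/(1-\tau)+Cs^2/\tau .$$
This is less than $P^2$ if first $\tau$ and then $|s|$ are small. Therefore the second derivative of $\Phi(\theta_s\circ h)$ at $s=0$ is nonnegative.

We now derive the Legendre--Hadamard condition in the usual way (see~\cite{BC} for $n=1$). Take $Y(y)=j^{-1}\chi(y)\sin(j\,\zeta\cdot y)\,a$, where $\chi$ is a cut-off function and $a,\zeta\in\R^n$. In the second derivative, all terms containing an undifferentiated $Y$ are $O(1/j)$. Letting $j\to\infty$, we obtain
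$$\int_M\chi(h)^2\,D^2W(Dh)[S,S]\,\w_M\ge0,\qquad S=a\otimes Dh^T\zeta .$$
Here $\chi$, $a$, and $\zeta$ are arbitrary, and $Dh$ is continuous and invertible. So $D^2W(Dh)[S,S]\ge0$ at every point and for every $S$ of rank one. Choosing the direction that changes only $\sigma_i$ gives $12\sigma_i^2-4\ge0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:boundary}]
By the isotopy extension theorem, each map $h_0\circ\phi$ with $\phi\in\diff_0(M)$ equals $\psi^v$ for a smooth field $v$ with compact support in $\Omega$. These are the maps used to prove formula~\eqref{eq:law}. Hence the minimum of $E$ on $\SA^k_P$ tends to $\Vol(M)-c_n\Vol(N)$ as $P\to\infty$.

Suppose that there are minimizers $v_j$ in $\SA^k_{P_j}$ with $\|v_j\|_{\SH^k}<P_j$ and $P_j\to\infty$. By identity~\eqref{eq:excess}, $V(D\psi^{v_j})\to0$ in $L^1$. The function $V$ tends to infinity with $|F|$, and on the set $\{\sigma_n\ge1/\sqrt3\}$ it vanishes only where all singular values equal $\rho_n$. So lemma~\ref{lm:LH} implies that $J(D\psi^{v_j})\to\rho_n^n$ in measure. Fatou's lemma gives $\Vol(N)\ge\rho_n^n\Vol(M)$, which contradicts $|Dh_0|<\rho_n$.
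\end{proof}

\begin{remark}\label{rm:II}
The bending energy in~\cite{BCH} has the more general density
$$B_1\|h^*g_N-g_M\|^2+B_2\|h^*\II_N-\II_M\|^2,$$
where we take $B_1,B_2\ge0$ not both zero. For $M=\Sph^n$ and $N=R\,\Sph^n$ we have $\II_M=g_M$ and $\II_N=g_N/R$. Completing the square shows that this energy is a constant plus a positive multiple of the deformation energy for the target $\tilde R\,\Sph^n$, where
$$\tilde R^2=R\,\frac{B_1R^2+B_2}{B_1R+B_2}.$$
Thus, for $n\le4$, the radial map minimizes the bending energy if and only if $\tilde R\ge\rho_n$. The proof of theorem~\ref{th:boundary} does not require the metric of $N$ to be the induced one. So if $\tilde R<\rho_n$, all minimizing vector fields have norm $P$ when $P$ is large, whatever the weights.
\end{remark}

\section{Discussion}

The least distortion onto a small target has a simple description. A minimizer shrinks a subset of $M$ of volume $\rho_n^{-n}\Vol(N)$ by the factor $\rho_n$ in all directions, and the image of this subset has full measure in $N$. The rest of $M$ is flattened in one direction and left unstrained in the others, at a cost of one per unit volume. The two subsets can be mixed on arbitrarily fine scales, which explains why curvature does not enter formula~\eqref{eq:law}. No diffeomorphism can flatten a set of positive volume, and this is what drives the minimizing vector fields to the boundary of the admissible set.

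The bound for $4$-connected manifolds combines flattening with a second mechanism. Nearly all of the target can be covered by a thin neighborhood of a set of codimension at least five, at negligible cost. What remains of $M$ is then compressed and costs at most its volume.

Several problems remain. We have not computed the limit in theorem~\ref{th:large}(iii) or the right endpoint of $I(M)$, even for the round sphere $\Sph^5$. Our results also do not give the least distortion for general targets of intermediate size. Finally, apart from the round spheres of remark~\ref{rm:II}, we do not know what replaces formula~\eqref{eq:law} when the second fundamental forms are included.

\appendix

\section{Proof of Lemma~\ref{lm:patch}}\label{app:patch}

\begin{proof}
(i) Let $0<\ep'<\ep/2$, and let $p\in O$ be a Lebesgue point of the bounded Borel function $\bar V(Dh)$. Use normal coordinates at $p$ and $h(p)$, and put $A=Dh(p)$. Choose $\phi_p$ as in definition~\ref{df:Vbar} so that the mean of $V(A\,D\phi_p)$ is less than $\bar V(A)+\ep'$. On the geodesic ball $B(p,r)$, define $\phi_{p,r}(x)=r\phi_p(x/r)$.

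As $r\to0$, the singular values of $D(h\circ\phi_{p,r})$ at $rx$ converge to those of $A\,D\phi_p(x)$, uniformly for $x\in\Ball$. The matrices $A\,D\phi_p(x)$ form a compact subset of the open set $\SU$. Hence, for all small $r$, we have $D(h\circ\phi_{p,r})\in\SU$ on $B(p,r)$ and
$$\int_{B(p,r)}V(D(h\circ\phi_{p,r}))\le\int_{B(p,r)}\big(\bar V(Dh)+2\ep'\big).$$
By the Vitali covering theorem, finitely many disjoint balls of this kind, contained in $O$ and with radii less than $\ep'$, cover $O$ up to a set of volume less than $\ep'$. Let $\phi$ equal $\phi_{p,r}$ on each of them and the identity elsewhere. Then $\phi\in\diff_0(O)$ moves each point by less than $\ep$, and
$$\int_OV(D(h\circ\phi))\le\int_O\bar V(Dh)+\big(2\Vol(O)+\sup_{\SU}V\big)\ep' .$$
It remains to take $\ep'$ small.

(ii) Let $[A_0,A_1]\subset\SU$ be a rank-one segment and $A=(1-t)A_0+tA_1$, where $0<t<1$. Write $A_1-A_0=(Ab)\otimes\zeta$ with $b,\zeta\in\R^n$, and let $\ep>0$. By smoothing a sawtooth function, we obtain a smooth $1$-periodic function $g$ with $-t\le g'\le1-t$, such that $g'=-t$ and $g'=1-t$ on parts of a period of lengths at least $1-t-\ep$ and $t-\ep$, respectively. Choose $\chi\in C_c^\infty(\Ball)$ with $0\le\chi\le1$ and $\chi=1$ outside a set of relative volume $\ep$. For $0\le s\le1$, define
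$$\phi_{j,s}(x)=x+\frac sj\,\chi(x)\,g(j\,\zeta\cdot x)\,b .$$
Then
$$A\,D\phi_{j,s}=A+s\chi g'\,(A_1-A_0)+O(1/j),$$
which lies in $\SU$ for large $j$, uniformly in $x$ and $s$. So each $\phi_{j,s}$ is a proper local diffeomorphism of $\R^n$, and therefore a diffeomorphism. In particular, $\phi_{j,1}\in\diff_0(\Ball)$.

Apply statement (i) to $h=A\phi_{j,1}$ and $O=\Ball$. The resulting compositions $\phi_{j,1}\circ\phi$ are admissible in definition~\ref{df:Vbar}. Hence $\bar V(A)$ is at most the mean of $\bar V(A\,D\phi_{j,1})$ over $\Ball$. For large $j$, the matrix $A\,D\phi_{j,1}$ equals $A_0$ on a set of relative volume at least $1-t-3\ep$, and equals $A_1$ on a set of relative volume at least $t-3\ep$. Since $\bar V$ is bounded and $\ep$ is arbitrary,
$$\bar V(A)\le(1-t)\bar V(A_0)+t\bar V(A_1).$$
The same argument applies to every subsegment.
\end{proof}

\section{Results from Topology and Analysis}\label{app:cited}

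We collect three known results used in section~\ref{sec:large}.

\begin{lemma}[Smale]\label{lm:smale}
A closed $4$-connected manifold carries a Morse function with exactly one critical point of index zero and none of index $1$, $2$, $3$, or $4$.
\end{lemma}

Such a manifold has dimension $n\ge5$ by the Hurewicz theorem. For $n\ge6$, a closed simply connected manifold has a Morse function with the least numbers of critical points allowed by its integral homology~\cite[theorem~6.1]{Sm}. For $n=5$, the manifold is a homotopy sphere and is diffeomorphic to $\Sph^5$ (see~\cite[section~9]{Mi}).

\begin{lemma}[Cerf, Palais~\cite{Pa}]\label{lm:disk}
Any two orientation preserving smooth embeddings of the closed $n$-ball into a closed connected oriented $n$-manifold differ by a diffeomorphism of the manifold.
\end{lemma}

\begin{lemma}[Lipschitz truncation]\label{lm:trunc}
There is a constant $C$, depending only on $M$, such that every smooth map $u:M\to\R^n$ agrees with a $C$-Lipschitz map outside a set of volume at most $C\int_{\{|Du|>2\}}|Du|\,\w_M$.
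\end{lemma}

The usual Euclidean proof (see, for example, \cite[appendix]{FJM}) applies on a closed manifold. The map $u$ is Lipschitz, with a constant depending only on $M$, on the set where the maximal function of $|Du|$ is at most $4$. It is extended from that set, and the weak type inequality bounds the volume of the complement.

\end{document}
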